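\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\LTL}{\ensuremath{\mathsf{LTL}}}
\newcommand{\GR}{\ensuremath{\mathsf{GR(1)}}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\PSPACE}{\ensuremath{\mathsf{PSPACE}}}
\newcommand{\EEq}{\textsf{E-Equilibrium}}
\newcommand{\NonE}{\textsf{Non-emptiness}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Ac}{\mathrm{Ac}}
\newcommand{\tr}{\mathsf{tr}}
\newcommand{\pay}{\mathsf{pay}}
\newcommand{\pun}{\mathsf{pun}}
\newcommand{\Dev}{\mathrm{Dev}}
\newcommand{\Sec}{\mathrm{Sec}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\G}{\mathcal{G}}

\title{Credible Threats, Coalitions, and the Limits of\\ Rational Verification for Mean-Payoff Goals}
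\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Rational verification} asks which temporal properties hold on the equilibrium runs of a multiagent system. For Nash equilibrium, mean-payoff goals make this problem about as cheap as \LTL\ model checking. Nash equilibrium, however, allows threats that are not credible, and it ignores coalitions. We determine what happens when these two defects are removed, in finite deterministic concurrent games with perfect information, mean-payoff goals, and pure finite-state strategies. First, either defect can be removed alone. Deciding whether some equilibrium satisfies an \LTL\ specification is \PSPACE-complete for subgame-perfect equilibria and for strong equilibria. For subgame-perfect equilibria and \GR\ specifications it is \NP-complete. Second, removing both defects makes the problem undecidable: no algorithm decides whether a three-player turn-based game has a strong perfect equilibrium. This remains true for arbitrary pure strategies, and when coalitions have at most two members. Finally, three players are needed. With two, the problem for strong perfect equilibria is in \NP\ for \GR\ and \PSPACE-complete for \LTL.
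\end{abstract}

\section{Introduction}

A model checker decides whether the runs of a system have a given temporal property. When the components of the system are self-interested, many of its runs will never be produced. \emph{Rational verification} therefore considers only the runs generated by game-theoretic equilibria. If the players' goals are formulae of Linear Temporal Logic (\LTL), the problem is $\mathsf{2EXPTIME}$-complete~\cite{GHW17}. Gutierrez, Najib, Perelli and Wooldridge~\cite{GNPW} obtained much lower bounds on its cost for players who maximise a mean payoff: polynomial space for \LTL\ specifications, and \NP\ for specifications in the fragment \GR.

Those results concern Nash equilibrium, which has two familiar weaknesses as a prediction of behaviour. A run may be sustained by a threat that nobody would want to carry out, and it may be a run that two players would gladly abandon together. Subgame perfection addresses the first weakness, and Aumann's strong equilibrium~\cite{Aum59} the second. Rubinstein's strong perfect equilibrium~\cite{Rub80} addresses both. We ask how much of this additional rationality can be verified.

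Table~\ref{tab:results} gives the answer. As in~\cite{GNPW}, games are finite and deterministic, information is perfect, and strategies are pure finite-state machines. The parameter $k$ bounds the size of a deviating coalition.

\begin{table}[ht]
\centering
\begin{tabular}{lllll}
\toprule
Equilibrium & Players & \GR\ spec. & \LTL\ spec. & \\
\midrule
Nash & unbounded & \NP-complete & \PSPACE-complete & \cite{GNPW}, Thm.~\ref{thm:nash}\\
$k$-strong & unbounded & in \PSPACE & \PSPACE-complete & Thm.~\ref{thm:strong}\\
subgame-perfect & unbounded & \NP-complete & \PSPACE-complete & Thm.~\ref{thm:spe}\\
strong perfect & $2$ & in \NP & \PSPACE-complete & Thm.~\ref{thm:two}\\
$k$-strong perfect, $k\ge2$ & $\ge 3$ & undecidable & undecidable & Thm.~\ref{thm:undec}\\
\bottomrule
\end{tabular}
\caption{Does some finite-state equilibrium of a mean-payoff game satisfy the specification?}
\label{tab:results}
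\end{table}

Our main result is the last row. It holds for turn-based games, it needs no specification, and it also holds when strategies may have infinite memory. Together with the preceding two rows, it locates the boundary exactly: verification under $k$-strong perfect equilibrium is decidable if and only if $k=1$ or there are at most two players.

The result also reverses the comparison between the two kinds of goal. With \LTL\ goals, the existence of a strong perfect equilibrium is expressible in monadic second-order logic over the tree of histories, and so is decidable by Rabin's theorem~\cite{Rab69}. Mean-payoff goals, which are the easier ones for Nash equilibrium, are the undecidable ones here.

The first row is stated in~\cite{GNPW}. The procedures given there can accept an instance whose only witnesses need infinite memory (Example~\ref{ex:memory}), so we include a proof for finite-state strategies.

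\subsection*{Related Work}

Ummels and Wojtczak~\cite{UW11} proved that the existence of a pure Nash equilibrium with constrained mean payoffs is \NP-complete. Brice, Raskin and van den Bogaard~\cite{BRB21,BRB22} proved the same for subgame-perfect equilibria of turn-based games, and applied this to rational verification~\cite{BRB23}. Theirs is the closest work to Section~\ref{sec:spe}. These results allow infinite memory, and do not decide whether finite machines can implement an equilibrium. Finite-state equilibria for combined \LTL\ and mean-payoff goals are treated in~\cite{GMP21}, for strict $\varepsilon$-Nash equilibria.

Some coalitional concepts without subgame perfection are known to be decidable for mean-payoff goals. These include robust equilibria~\cite{Bre16}, whose deviator game we reuse, and the core~\cite{GLN24}.

Earlier undecidability results in this area rely on other features, such as randomised strategies~\cite{UW11}, energy objectives~\cite{BRB23}, or a goal that is a Boolean combination of several mean-payoff conditions~\cite{Vel15}. In our games each player simply maximises one mean payoff. The reduction borrows two devices. Fixing a number by two opposite one-sided constraints appears in~\cite{UW11}. Encoding counters as $2^{-m}3^{-n}$, with side branches that check the encoding, is familiar from weighted timed games~\cite{BBM06}. Our characterisation of subgame perfection adapts Abreu's simple penal codes~\cite{Abr88}.

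\section{Preliminaries}

\noindent\textbf{Specifications.}
We use \LTL\ with its standard semantics. Each formula $\varphi$ has an equivalent nondeterministic B\"uchi automaton with $2^{O(|\varphi|)}$ states, which can be explored in polynomial space~\cite{VW94}. A \GR\ formula has the form $\bigwedge_l \mathbf{GF}\psi_l\to\bigwedge_r\mathbf{GF}\theta_r$, with $\psi_l$ and $\theta_r$ propositional. Its truth depends only on the set of states visited infinitely often.

\medskip\noindent\textbf{Arenas and games.}
An \emph{arena} has players $1,\dots,N$, a finite set $\St$ of states labelled with atomic propositions, and an initial state $s_0$. Player $i$ has a finite nonempty set $\Ac_i(s)$ of actions at state $s$. A \emph{decision} $\vec a$ at $s$ consists of one action for each player, and leads to the state $\tr(s,\vec a)$. We call $(s,\vec a)$ a \emph{transition}. Action sets may depend on the state, as in~\cite{UW11}. The arena is \emph{turn-based} if at each state at most one player, its \emph{owner}, has several actions. We assume that all states are reachable from $s_0$.

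A \emph{walk} is a finite sequence of consecutive transitions, and a \emph{path} is an infinite one. A \emph{history} is a walk from $s_0$. A \emph{lasso} is a path $\alpha\beta^\omega$, with \emph{stem} $\alpha$ and \emph{loop} $\beta$.

A \emph{game} $\G$ adds weights $w_i:\St\to\mathbb Z$. A transition carries the weights of its source, and
\[
\pay_i(e_0e_1\cdots)=\liminf_{n\to\infty}\frac1n\sum_{j<n}w_i(e_j).
\]
The function $\tr$ is given as a table, and weights are given in binary.

\medskip\noindent\textbf{Strategies and equilibria.}
A \emph{strategy} maps histories to available actions. It is \emph{finite-state} if it is computed by a finite transducer that reads the decisions taken. For a profile $\vec\sigma$ and a history $h$, let $\pay(\vec\sigma,h)$ be the payoff vector of the path that continues $h$ according to $\vec\sigma$. For the empty history, this path is the \emph{outcome} of $\vec\sigma$.

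A nonempty coalition $D$ has a \emph{beneficial deviation at $h$} if there are strategies $\vec\sigma'_D$ such that
\[
\pay_i((\vec\sigma'_D,\vec\sigma_{-D}),h)>\pay_i(\vec\sigma,h)\qquad\text{for every }i\in D.
\]
The profile is \emph{$k$-strong} if no coalition of at most $k$ players has a beneficial deviation at the empty history. It is \emph{$k$-strong perfect} if no such coalition has one at any history. Taking $k=1$ gives \emph{Nash} and \emph{subgame-perfect} equilibria. Taking $k=N$ gives \emph{strong} and \emph{strong perfect} equilibria. A player \emph{departs} from a profile at a step if its action there is not the prescribed one.

\begin{definition}[\EEq]
Fix one of these equilibrium concepts. Given a game $\G$ and a specification $\varphi$, is there a finite-state equilibrium whose outcome satisfies $\varphi$?
\end{definition}

\NonE\ is the case in which $\varphi$ is a tautology.

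\medskip\noindent\textbf{Cycles and linear systems.}
A \emph{linear system} is a finite set of strict and non-strict linear inequalities with rational coefficients. We use three known facts.

\begin{enumerate}
\item[(F1)] Feasibility of a linear system is decidable in polynomial time. If a feasible system has at most $r$ variables and each inequality has at most $r$ bits, it has a rational solution of size polynomial in $r$, however many inequalities there are. The facets of a rational polyhedron have size polynomial in its dimension and the size of its largest generator~\cite{Sch86}.

\item[(F2)] Let $C$ be a finite strongly connected weighted graph with at least one edge. Let $P(C)$ be the convex hull of the mean weight vectors of its simple cycles; equivalently, it is the set of weight vectors of nonnegative circulations of total mass $1$. The payoff vector of every path in $C$ is coordinatewise at most some point of $P(C)$, and the payoffs of lassos are dense in $P(C)$~\cite{CDE10}.

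\item[(F3)] Consider a finite two-player turn-based game with vector weights. If one player can prevent the other from making all the (limit inferior) mean payoffs nonnegative, she can do so with a memoryless strategy~\cite{VCD15}.
\end{enumerate}

By (F2), a coalition that has a beneficial deviation from a finite-state profile has a finite-state one. So it does not matter whether deviations are required to be finite-state.

A path \emph{beats} a vector $y$ on $D$ if it pays every $i\in D$ more than $y_i$. A \emph{blocking inequality} for $(C,D)$ is an inequality $\mu\cdot y\ge M$, where $\mu\ge0$ is nonzero and supported on $D$, and $M$ is the maximum cycle mean of $\mu\cdot w$ in $C$. Given $\mu$, the number $M$ is computable in polynomial time~\cite{Kar78}.

If $y$ satisfies a blocking inequality, then no path in $C$ beats $y$ on $D$. Conversely, suppose that no path does. By (F2), $y_D$ is then not in the interior of $P(C)_D-\mathbb R^D_{\ge0}$. Some facet of this polyhedron gives a blocking inequality that $y$ satisfies. By (F1), its size is polynomial in $N$, $\log|C|$ and the size of the weights.

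\section{Nash and Strong Equilibria}
\label{sec:nash}

The outcome of a finite-state profile is a lasso. This restriction can change the answer to \EEq.

\begin{example}\label{ex:memory}
Player 1 and then player 2 may move to a sink with weights $(1,1,0)$. If both decline, player 3 moves forever among a hub with weights $(0,0,0)$ and states $u,v$ with weights $(2,0,0)$ and $(0,2,0)$. Both $u$ and $v$ have a self-loop, and edges to and from the hub. The specification says that the sink is avoided.

An equilibrium that avoids the sink must pay at least $1$ to players 1 and 2. Staying $n$ steps in $u$ and then $n$ steps in $v$, for $n=1,2,\dots$, achieves this. No lasso does: its loop either stays in one state, or contains the hub and pays less than $2$ in total. Yet a search over all paths, or over possibly disconnected circulations, accepts this instance. These are the two searches used in~\cite[Section~4]{GNPW}.
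\end{example}

We therefore search for lassos directly. The need to keep a circulation connected is the same as in the zero-cycle problem~\cite{KS88}.

Let $F$ be a nonempty strongly connected set of transitions. A \emph{frequency} on $F$ is a circulation $x$ of total mass $1$ that is strictly positive on $F$ and zero elsewhere. Its \emph{value} is $\sum_e x_e\,w(e)$. The loop of a lasso gives a frequency whose value is the payoff of the lasso. Conversely, a rational frequency can be scaled to integers, and Euler's theorem then gives a closed walk with that frequency from any state of $F$.

Let $E$ be a set of transitions, and let $\Lambda$ be a linear system whose variables include $y=(y_1,\dots,y_N)$. A lasso from $s_0$ is \emph{suitable} for $(E,\Lambda,\varphi)$ if it uses only transitions in $E$, it satisfies $\varphi$, and its payoff vector is the $y$-part of a solution of $\Lambda$.

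\begin{lemma}\label{lem:lasso}
\begin{enumerate}
\item[(a)] Let $\Lambda$ have at most $r$ variables and at most $r$ bits per inequality. If a suitable lasso exists, then one is the projection of an accepting lasso of length $2^{\mathrm{poly}(r,|\G|,|\varphi|)}$ in the product of the arena with the B\"uchi automaton for $\varphi$.
\item[(b)] When $\Lambda$ is part of the input, the existence of a suitable lasso is in \PSPACE\ for \LTL\ and in \NP\ for \GR.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Lift a suitable lasso to an accepting lasso of the product, and let $F$ be the set of edges of its loop. Choose a closed walk $K_0$ in $F$ that uses every edge of $F$ and has length at most $|F|^2$. Subtracting a small positive multiple of the frequency of $K_0$ from that of the loop leaves a nonnegative circulation. Decompose it into simple cycles. By Carath\'eodory's theorem, the payoff of the lasso can be written as
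\[
y=\sum_{j=0}^{N+1}\lambda_j m_j,\qquad \sum_j\lambda_j=1,\quad \lambda_0>0,\quad\lambda_1,\dots,\lambda_{N+1}\ge0,
\]
where $m_j$ is the mean weight vector of $K_j$, and $K_1,\dots,K_{N+1}$ are simple cycles in $F$.

The $K_j$ have at most exponential length, so the $m_j$ have polynomial size. Add the displayed constraints to $\Lambda$, with the $\lambda_j$ as new variables, and use (F1) to obtain a rational solution of polynomial size. Let $L$ be the least common denominator of the numbers $\lambda_j/|K_j|$. Splice together $L\lambda_j/|K_j|$ copies of each $K_j$. This is possible because $K_0$ is used and visits every vertex of $F$. The result is an accepting loop of length $L$ and mean weight $\sum_j\lambda_jm_j$. Prefix it with a shortest stem that uses only transitions in $E$.

(b) For \LTL, guess the lasso of (a) one edge at a time, keeping the length and total weights of its loop in binary. Then substitute its payoff into $\Lambda$ and test feasibility. This takes nondeterministic polynomial space, and Savitch's theorem applies.

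For \GR, guess a strongly connected set $F\subseteq E$ that is reachable within $E$ and whose set of states satisfies $\varphi$. Add to $\Lambda$ the constraints saying that $y$ is the value of a frequency on $F$, and test feasibility.
\end{proof}

For a transition $e=(s,\vec a)$, let
\[
\Dev_i(e)=\{\tr(s,(\vec a_{-i},a'_i)) : a'_i\in\Ac_i(s),\ a'_i\ne a_i\}.
\]
Given numbers $z_i(s)$ for all players and states, write $\Sec(E,z,y)$ for the system
\[
z_i(t)\le y_i\qquad\text{for all players } i,\ \text{all } e\in E,\ \text{and all } t\in\Dev_i(e).
\]
A lasso is \emph{$z$-secure} if this system holds for its set of transitions $E$ and its payoff vector $y$.

\begin{theorem}\label{thm:nash}
For Nash equilibria, \EEq\ is \NP-complete with \GR\ specifications and \PSPACE-complete with \LTL\ specifications.
\end{theorem}

\begin{proof}
Let $\pun_i(s)$ be the least payoff to which the other players can hold $i$ from $s$. One memoryless joint strategy attains it from all states~\cite{EM79}. As in~\cite{UW11,GNPW}, a lasso from $s_0$ is the outcome of a finite-state Nash equilibrium exactly when it is $\pun$-secure. If it is not, some player gains by departing. If it is, the others can answer any departure with the memoryless punishment.

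Guess a memoryless joint strategy against each $i$. Let $z_i(s)$ be the best cycle mean that $i$ can reach from $s$ against it. Then $z\ge\pun$, with equality for the right guess. Guess $E$, and apply Lemma~\ref{lem:lasso}(b) to $\Sec(E,z,y)$.

If all weights are zero, every profile is an equilibrium of every kind. So \PSPACE-hardness, for all our concepts and already with one player, follows from \LTL\ model checking~\cite{SC85}.

For \NP-hardness we use a reduction in the style of~\cite{UW11,BRB21}. Arrange the clauses of a CNF formula in a cycle. At clause $c$, a player with zero weights chooses a literal $\ell\in c$ and moves to $(c,\ell)$. This state belongs to a player $\ell$, who moves to the next clause or to a sink. Player $\ell$ has weight $0$ at the states $(c',\neg\ell)$ and weight $1$ elsewhere. The specification is $\mathbf{GF}\neg\mathit{sink}$.

Suppose that an equilibrium lasso avoids the sink. Every literal player who moves on its loop must receive $1$. Hence the literals on the loop are consistent, and they satisfy the formula.

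Conversely, given a satisfying assignment, let the chooser select true literals, let true literals continue, and let false literals move to the sink. After any history, every literal player either receives $1$ or never moves again. This profile avoids the sink and is even subgame-perfect.
\end{proof}

\begin{theorem}\label{thm:strong}
For $k$-strong equilibria, with $k$ fixed or part of the input, \EEq\ with \LTL\ specifications is \PSPACE-complete.
\end{theorem}

\begin{proof}
For a rational vector $y$, consider the following variant $\mathcal D(y)$ of the deviator game of~\cite{Bre16}. Positions are pairs $(s,D)$ with $1\le|D|\le k$. Eve proposes a decision $\vec a$. Adam chooses a decision $\vec a'$ such that $D'=D\cup\{i:a'_i\neq a_i\}$ has at most $k$ members, and play moves to $(\tr(s,\vec a'),D')$. The set $D$ eventually stabilises, and Adam wins if the path beats $y$ on the final set.

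If Eve wins from a position, she has a memoryless winning strategy. To see this, give $(s,D)$ weight $w_i(s)-y_i$ in each dimension $i\in D$, and weight $1$ in the others. Adam wins exactly when all mean payoffs are positive. For each $n$, (F3) gives a memoryless strategy that prevents them from all being at least $1/n$. One strategy serves for infinitely many $n$, and it wins.

An \emph{entry} of a transition $(s,\vec a)$ is a position $(\tr(s,\vec a'),D)$ such that $\vec a'$ differs from $\vec a$ exactly on $D$. A lasso from $s_0$ with payoff $y$ is the outcome of a finite-state $k$-strong equilibrium if and only if Eve wins $\mathcal D(y)$ from all entries of its transitions. Indeed, given an equilibrium, Eve wins by proposing the decisions it prescribes. Conversely, the players can follow the lasso and, after the first departure, follow Eve's memoryless strategy for the entry reached.

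The winner at $(s,D)$ can be computed in polynomial space. Enumerate Eve's memoryless choices on the positions with second component $D$. For each choice, use (F2) and linear programming to check that no reachable strongly connected component among these positions contains a path beating $y$ on $D$. Check recursively that every reachable move to a larger set leads to a position that Eve wins. The recursion has depth at most $N$.

Now suppose that an equilibrium outcome satisfies $\varphi$, and has transition set $E$ and payoff $y$. Fix Eve's memoryless strategies for the entries of $E$. For each strongly connected component reachable under them, choose a blocking inequality of polynomial size that $y$ satisfies. The same strategies win $\mathcal D(y')$ for every $y'$ satisfying the resulting system $\Lambda$. This system may have exponentially many inequalities, but it has only $N$ variables, so Lemma~\ref{lem:lasso}(a) applies.

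It therefore suffices to guess $E$, guess an accepting lasso over $E$ of exponential length one edge at a time, compute its payoff $y'$, and solve $\mathcal D(y')$ from the entries of $E$. Hardness was shown in Theorem~\ref{thm:nash}.
\end{proof}

\section{Subgame-Perfect Equilibria}
\label{sec:spe}

Punishments must now be equilibria themselves. We show that one punishing lasso for each player and state is enough. A player might, however, profit by departing from its own punishment infinitely often, and we need a second condition to exclude this.

\begin{definition}[Penal code]
Let $\rho_{i,s}$ be a lasso from $s$, for each player $i$ and state $s$. Put $z_i(s)=\pay_i(\rho_{i,s})$, and define the \emph{excess} of a walk $R$ by
\[
\ex_{i,s}(R)=w_i(R)-|R|\,z_i(s),
\]
where $w_i(R)$ is its total weight. The family is a \emph{penal code} if every $\rho_{i,s}$ is $z$-secure, and there are numbers $b_i(s)$ with the following property. Whenever a prefix $R$ of $\rho_{i,s}$ ends with a transition $e$, and $t\in\Dev_i(e)$ satisfies $z_i(t)=z_i(s)$, we have
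\begin{equation}\label{eq:bias}
\ex_{i,s}(R)+b_i(t)\le b_i(s).
\end{equation}
\end{definition}

\begin{theorem}\label{thm:code}
A lasso $\pi$ from $s_0$ is the outcome of a finite-state subgame-perfect equilibrium if and only if it is $z$-secure for the values $z$ of some penal code.
\end{theorem}

\begin{proof}
From left to right, fix such an equilibrium. A \emph{node} consists of the arena state and the transducer states reached after some history. There are finitely many nodes, and each node $m$ has a continuation lasso with payoff $\pay(m)$.

Consider the walks from $m$ on which only player $i$ departs. Every cycle of nodes on such a walk has mean $w_i$-weight at most $\pay_i(m)$, since $i$ could repeat it forever. Hence $w_i(R)-|R|\,\pay_i(m)$ has a finite maximum $\Phi_i(m)$ over these walks $R$.

Among the nodes at state $s$, choose $m_{i,s}$ to minimise $(\pay_i,\Phi_i)$ lexicographically. Let $\rho_{i,s}$ be its continuation, and put $b_i(s)=\Phi_i(m_{i,s})$. If player $i$ departs once from any continuation $\rho$ and reaches a node $m'$ at state $t$, then
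\[
z_i(t)\le\pay_i(m')\le\pay_i(\rho).
\]
So all continuations, including $\pi$, are $z$-secure.

Suppose further that $\rho=\rho_{i,s}$, that the departure replaces the last transition of a prefix $R$, and that $z_i(t)=z_i(s)$. Both inequalities are then equalities, so $b_i(t)\le\Phi_i(m')$. Weights depend only on source states, so also $\ex_{i,s}(R)+\Phi_i(m')\le\Phi_i(m_{i,s})$. This gives~\eqref{eq:bias}.

From right to left, let the players start by following $\pi$. When exactly one player $i$ departs and state $t$ is reached, they switch to $\rho_{i,t}$. When several depart at once, they switch to $\rho_{1,t}$. This profile is finite-state.

Take any history, and let $\rho$ be the lasso being followed. Suppose that $i$ alone deviates, and that its successive departures reach $t_1,t_2,\dots$. Security gives
\[
\pay_i(\rho)\ge z_i(t_1)\ge z_i(t_2)\ge\cdots.
\]
If there are finitely many departures, $i$ receives the last of these values. Otherwise they are eventually equal to some $\zeta$. From then on, the inequalities~\eqref{eq:bias} telescope, so the accumulated sum of $w_i-\zeta$ is bounded above at the times of departure. The payoff of $i$ is therefore at most $\zeta$. In neither case does $i$ gain.
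\end{proof}

The lassos of a penal code can be exponentially long, and~\eqref{eq:bias} depends on the order of their transitions. We next reduce this condition to polynomially many short walks.

A \emph{sketch} specifies a total preorder on $\St$ for each player. For each pair $(i,s)$ it also specifies sets of transitions $F\subseteq E$, with $F$ nonempty and strongly connected, and a walk $R$ from $s$ within $E$ of length at most $2|\St|$. Each pair has one of two types.
\begin{itemize}
\item \emph{Falling.} Here $R=PK$ for a nonempty closed walk $K$, and $F$ is reachable within $E$ from the end of $R$. The \emph{test walks} are the nonempty prefixes of $R$.
\item \emph{Flat.} Here $R$ ends at a state of $F$. The test walks are the nonempty prefixes of $R$, together with one walk $RR_e$ for each $e\in F$. The walk $R_e$ lies in $F$, has length at most $|\St|$, and ends with $e$.
\end{itemize}

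The \emph{system} of a sketch has variables $z_i(s)$ and $b_i(s)$, and requires each $z_i$ to order the states exactly as specified. For each pair $(i,s)$ it has further variables $x,y,\psi$ and the following constraints.
\begin{enumerate}
\item[(L1)] $x$ is a frequency on $F$ with value $y$, and $y_i=z_i(s)$.
\item[(L2)] $\Sec(E,z,y)$.
\item[(L3)] In the falling case, $\ex_{i,s}(K)<0$. In the flat case, $\ex_{i,s}(e)=\psi(t')-\psi(t)$ for each transition $e\in F$ from $t$ to $t'$.
\item[(L4)] Condition~\eqref{eq:bias} holds for the test walks.
\end{enumerate}
The preorders determine which instances of~\eqref{eq:bias} are required. So this is a linear system of polynomial size.

\begin{lemma}\label{lem:sketch}
A family of vectors $(y^{i,s})$ is the family of payoff vectors of a penal code if and only if it occurs in a rational solution of the system of some sketch.
\end{lemma}

\begin{proof}
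We treat each pair $(i,s)$ separately. Given a rational solution, let $L$ be a closed walk with frequency $x$. Its excess is zero.

In the flat case take $\rho_{i,s}=RL^\omega$. By (L3), a prefix that extends $R$ and ends with $e$ has the same excess as $RR_e$. So (L4) gives~\eqref{eq:bias}.

In the falling case take $\rho_{i,s}=PK^nP'L^\omega$, where $P'$ leads to $F$ within $E$. A nonempty prefix of $PK^n$ has excess at most that of a test walk ending with the same transition. The excesses of the prefixes of $P'L^\omega$ are bounded. Since $K$ has negative excess, \eqref{eq:bias} holds for all longer prefixes once $n$ is large. In both cases (L2) gives security.

Conversely, take a penal code, and read the preorders and $E,F,x,y$ from it. This gives (L1) and (L2). By \emph{shortening} a walk we mean deleting disjoint closed factors so that no state is repeated. This can be done by always jumping to the last occurrence of the current state.

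Suppose first that no closed factor of $\rho_{i,s}$ has negative excess. A closed factor of the periodic part can be completed to a whole number of periods by another closed factor. Their excesses sum to zero, so both are zero. Thus the excess of a prefix that contains the whole stem depends only on its last state $t$. Call it $\psi(t)$. Let $R$ be the shortened stem. We obtain a flat pair satisfying (L3).

Otherwise, let $\alpha\beta e$ be the shortest prefix with a closed factor of negative excess, that factor being $\beta e$. Shorten $\alpha$ to $P$ and $\beta$ to $\beta'$, and put $K=\beta'e$. All deleted factors lie in $\alpha\beta$, so they have nonnegative excess. We obtain a falling pair satisfying (L3).

In both cases, each test walk has excess at most that of some prefix of $\rho_{i,s}$ ending with the same transition. This gives (L4). The payoff vectors are rational, so by (F1) the other variables can be taken rational too.
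\end{proof}

We obtain the following procedure.
\begin{enumerate}
\item Guess a sketch and a set $E_0$ of transitions.
\item Let $\Lambda$ be the system of the sketch together with $\Sec(E_0,z,y)$, for a new vector of variables $y$.
\item Accept if there is a lasso suitable for $(E_0,\Lambda,\varphi)$.
\end{enumerate}

\begin{theorem}\label{thm:spe}
For subgame-perfect equilibria, \EEq\ is \NP-complete with \GR\ specifications and \PSPACE-complete with \LTL\ specifications.
\end{theorem}

\begin{proof}
The payoff of a suitable lasso is rational, so by (F1) it extends to a rational solution of $\Lambda$. The procedure is therefore correct by Theorem~\ref{thm:code} and Lemma~\ref{lem:sketch}. Lemma~\ref{lem:lasso}(b) gives the upper bounds. Both reductions in the proof of Theorem~\ref{thm:nash} apply to subgame-perfect equilibria.
\end{proof}

\noindent\textbf{The special case of two players.}
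With two players, the only coalition of more than one player controls the whole arena. What it can achieve does not depend on the profile.

\begin{theorem}\label{thm:two}
For strong perfect equilibria of two-player games, \EEq\ is in \NP\ with \GR\ specifications and \PSPACE-complete with \LTL\ specifications.
\end{theorem}

\begin{proof}
Call a lasso \emph{efficient} if no path from its first state beats its payoff on $\{1,2\}$. Suffixes of efficient lassos are efficient. A finite-state profile is strong perfect exactly when it is subgame-perfect and all its continuations are efficient.

In the proof of Theorem~\ref{thm:code}, the code extracted from a profile consists of continuations. The continuations of the profile built from a code are suffixes of $\pi$ and of the $\rho_{i,s}$. So that theorem characterises strong perfect outcomes once these lassos are required to be efficient.

For each of them, and each strongly connected component of the arena that contains a cycle and is reachable from its first state, guess a blocking inequality of polynomial size. Add it to $\Lambda$ as a constraint on the payoff vector of that lasso. The rest of the procedure is unchanged.
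\end{proof}

\section{Strong Perfect Equilibria}
\label{sec:undec}

A two-counter machine starts with both counters at zero. Its instructions increment a counter, test a counter and decrement it if it is positive, accept, or reject. No decidable set contains all accepting machines and no rejecting machine~\cite{Min67,Rog67}.

\begin{theorem}\label{thm:undec}
From a two-counter machine $M$ one can compute a three-player turn-based game $\G_M$ such that:
\begin{enumerate}
\item[(a)] if $M$ accepts, then $\G_M$ has a finite-state strong perfect equilibrium;
\item[(b)] if $M$ rejects, then $\G_M$ has no $2$-strong perfect equilibrium, finite-state or otherwise.
\end{enumerate}
Consequently, for all fixed $N\ge3$ and $k\ge2$, it is undecidable whether an $N$-player turn-based game has a $k$-strong perfect equilibrium. This holds both for finite-state and for arbitrary pure strategies.
\end{theorem}

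The consequence follows from (a) and (b) by adding $N-3$ players who never have a choice.

The computation of $M$ will take place entirely off the equilibrium path. Suppose that two players can steer the play from one continuation to another, and that one of them is sure to gain. Then the other must not gain, which bounds a later payoff by an earlier one. We use two chains of such bounds as registers. The difficulty is to prevent the same three players from creating any further bounds. We first describe what two such registers can compute.

\subsection{Register games}

A \emph{link} is a segment in $[0,1]^2$, possibly a single point, whose endpoints are rational and coordinatewise ordered. A \emph{register game} has finitely many locations, including an initial location $q_0$. Each location $q$ has two links, $L_X(q)$ and $L_Y(q)$, and at least one \emph{option}. An option is a possibly empty set of locations.

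At a position $(q,r_X,r_Y)$, Eve chooses a point $(\mathit{in}_Z,\mathit{out}_Z)\in L_Z(q)$ with $\mathit{in}_Z\le r_Z$, for each $Z\in\{X,Y\}$. She loses if she cannot. She then chooses an option of $q$, and wins if it is empty. Otherwise Adam chooses a location $q'$ in it, and play continues from $(q',\mathit{out}_X,\mathit{out}_Y)$.

A \emph{finite win} is a strategy for Eve that uses rational points and wins within a bounded number of rounds.

\begin{lemma}\label{lem:register}
From $M$ one can compute a register game such that:
\begin{enumerate}
\item[(a)] if $M$ accepts, Eve has a finite win from $(q,1,1)$ for every location $q$;
\item[(b)] if $M$ rejects, Adam can force Eve to lose from $(q_0,1,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{regular} location is given by an interval $[\alpha,\beta]\subseteq[0,1]$ and a strictly increasing affine map $g$ that sends this interval into $[0,1]$. Its links are
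\[
L_X=\{(x,g(x)):x\in[\alpha,\beta]\},\qquad L_Y=\{(1-x,1-g(x)):x\in[\alpha,\beta]\}.
\]
We encode counter values $m,n$ by $x=2^{-m}3^{-n}$. The regular locations are listed below. In the rows for an instruction $l$, the prime of its counter is $p$ and the other prime is $\bar p$. The set $S$ ranges over the nonempty subsets of $\{2,3\}$.

\begin{center}
\begin{tabular}{llll}
\toprule
Location & Interval & $g(x)$ & Options\\
\midrule
$l$: increment, go to $l'$ & $[0,1]$ & $x/p$ & $\{l'\}$\\
$l$: if zero go to $l'$, else decrement, go to $l''$ & $[0,1]$ & $x$ & $\{l',\mathit{pow}_{\{\bar p\}}\}$;\ $\{\mathit{dec}_l\}$\\
$\mathit{dec}_l$ & $[0,1/p]$ & $px$ & $\{l'',\mathit{pow}_{\{2,3\}}\}$\\
$l$: accept & $[0,1]$ & $x$ & $\emptyset$\\
$l$: reject & $[0,1]$ & $x$ & escape only\\
$\mathit{pow}_S$ & $[0,1]$ & $x$ & $\{\mathit{one}\}$;\ $\{\mathit{mul}_{S,p}\}$ for $p\in S$\\
$\mathit{mul}_{S,p}$ & $[0,1/p]$ & $px$ & $\{\mathit{pow}_S\}$\\
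$\mathit{one}$ & $[1,1]$ & $x$ & $\emptyset$\\
\bottomrule
\end{tabular}
\end{center}

Every regular location $q$ with $\alpha<\beta$ also has the \emph{escape} option $\{\mathit{esc}_q\}$. The $X$- and $Y$-links of $\mathit{esc}_q$ are the points $(g(\beta),0)$ and $(1-g(\alpha),0)$, and its only option is $\emptyset$. Finally, the $X$- and $Y$-links of $q_0$ are the points $(0,1)$ and $(0,0)$. Its only option contains just the first instruction of $M$.

Consider a regular location, and suppose that $r_X\le x$ and $r_Y\le1-x$. Eve can move only if $\alpha\le x$ and $1-\beta\le 1-x$, that is, only if $x\in[\alpha,\beta]$. Since $g$ is increasing, the new registers are then at most $g(x)$ and $1-g(x)$. If the old bounds were equalities, she can make the new ones equalities. Escaping loses, because it requires the registers to sum to at least $g(\beta)+1-g(\alpha)>1$.

After $q_0$ the bounds hold with equality for $x=1$. From there, the game is therefore played on the single number $x$, as described by the table. From $\mathit{pow}_S$ with $x>0$, Eve has a finite win if $1/x$ is a product of primes in $S$. Otherwise she loses after finitely many rounds, since each multiplication at least doubles $x$. At a test instruction, the $\mathit{pow}$ location attached to her choice is thus winning for her exactly when the choice agrees with the counter.

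If $M$ accepts, truthful choices give a finite win from $(q_0,1,1)$. From any other position $(q,1,1)$, Eve takes the upper endpoints of both links. She then takes the empty option if there is one, and otherwise escapes, which now succeeds.

If $M$ rejects, Adam follows the computation while Eve is truthful. He moves to the $\mathit{pow}$ location after her first false choice. If she makes none, she eventually has to escape, and loses.
\end{proof}

\subsection{The game $\G_M$}

Name the players $0,1,2$, and read player indices modulo $3$. We use rational weights, which can be scaled to integers. The construction has six \emph{phases} $t\in\mathbb Z_6$, each with two \emph{base vectors}.

\begin{center}
\begin{tabular}{ccccccc}
\toprule
$t$ & 0&1&2&3&4&5\\
\midrule
$X_t$ & $(4,0,5)$ & $(5,0,4)$ & $(0,5,4)$ & $(0,4,5)$ & $(5,4,0)$ & $(4,5,0)$\\
$Y_t$ & $(2,1,6)$ & $(2,6,1)$ & $(1,6,2)$ & $(6,1,2)$ & $(6,2,1)$ & $(1,2,6)$\\
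\bottomrule
\end{tabular}
\end{center}

These twelve vectors are distinct, and each has coordinate sum $9$. Their projections onto the ordered pair of players $(t,t+1)$ depend only on the parity of $t$:
\begin{equation}\label{eq:proj}
\begin{array}{c|cccc}
 & X_t & X_{t+1} & Y_t & Y_{t+1}\\\hline
t\text{ even} & (4,0)&(5,0)&(2,1)&(2,6)\\
t\text{ odd} & (0,4)&(5,4)&(6,1)&(6,2)
\end{array}
\end{equation}

\medskip\noindent\textbf{Leaves.}
For each location $q$, phase $t$ and letter $Z\in\{X,Y\}$ there is a \emph{leaf} with base $Z_t$. This is a part of the arena that play never leaves. An $X$-leaf has \emph{reader} $t$ and \emph{writer} $t+1$. A $Y$-leaf has reader $t-1$ and writer $t$. To a point $(\mathit{in},\mathit{out})$ of $L_Z(q)$ we associate the payoff vector
\begin{equation}\label{eq:leaf}
2Z_t+\mathit{in}\cdot\mathbf e_{\mathrm{reader}}+\mathit{out}\cdot\mathbf e_{\mathrm{writer}},
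\end{equation}
where $\mathbf e_i$ is the $i$th unit vector. Let $v\le v'$ be the vectors associated with the endpoints of the link.

The leaf is played in rounds of four steps. The three players vote yes or no in turn, and the fourth state records whether all voted yes. It has weights $v+4(v'-v)$ if they did. All other states of the leaf have weights $v$.

Since $v'-v\ge0$, every path in the leaf has payoff $v+f(v'-v)$, where $f$ is the limit inferior of the proportion of all-yes rounds. So every path \emph{realises} a point of the link, and its payoff is given by~\eqref{eq:leaf}. Any rational point is realised by a periodic schedule in which all players vote yes in the same rounds. As long as one player keeps to the schedule, no player can receive more than the scheduled payoff.

\medskip\noindent\textbf{Blocks.}
For each location $q$ and phase $t$ there is a \emph{block}. Its \emph{first} leaf is the $X$-leaf if $t$ is even and the $Y$-leaf if $t$ is odd. The other is its \emph{second} leaf. The block has a sink, with weight $14$ for player $t+1$ and $-1$ for the others. It also has the following \emph{control states}, where all weights are $-1$.
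\begin{itemize}
\item At $A$, player $t$ either exits to the first leaf or continues to $B$.
\item At $B$, player $t$ either exits to the second leaf or continues to $C$.
\item At $C$, player $t+2$ chooses an option $O$ of $q$ and moves to $D_O$.
\item At $D_O$, player $t+1$ either exits to the sink, or chooses $q'\in O$ and continues to state $A$ of block $(q',t+1)$.
\end{itemize}
The initial state is $A$ in block $(q_0,0)$, and unreachable states are discarded.

Payoffs in leaves lie in $[0,13]$. By~\eqref{eq:leaf}, a player whose base coordinate is higher in one leaf than in another receives strictly more there, whichever points are realised. Together with~\eqref{eq:proj}, this gives four properties.

\begin{enumerate}
\item[(P1)] In a block of phase $t$, player $t$ receives strictly more in the first leaf than in the second.
\item[(P2)] Pass from a leaf of phase $t$ to a leaf of phase $t+1$ with the same letter. One of the players $t,t+1$ strictly gains. The other is the old writer and the new reader, and has the same base coordinate in both. That player gains exactly when the new $\mathit{in}$ exceeds the old $\mathit{out}$.
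\item[(P3)] Pass from a leaf of phase $t$ to a leaf of phase $t+1$ with the other letter. One of the players $t,t+1$ strictly loses.
\item[(P4)] No payoff vector in any leaf exceeds a payoff vector in any leaf in all three coordinates.
\end{enumerate}
For (P4), if the bases differ, then each is lower than the other in some coordinate, because their sums agree. If the bases are equal, the leaves have the same letter and phase. The player who is neither reader nor writer then receives the same in both.

\begin{proof}[Proof of Theorem~\ref{thm:undec}(b)]
Suppose that $\vec\sigma$ is a $2$-strong perfect equilibrium.

We first show that $\vec\sigma$ exits after every history ending at a state $A$, $B$ or $D_O$. Suppose that a continuation from such a history declines the exit. If it never exits, it pays everyone $-1$, and the owner gains by exiting at once. Otherwise, consider the last exit that it declines. It takes the next one, and there are three cases.
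\begin{itemize}
\item It declines at $A$ and exits at $B$. By (P1), player $t$ gains by exiting at $A$.
\item It declines at $B$ and exits at $D_O$. Player $t$ receives $-1$, and gains by exiting at $B$.
\item It declines at $D_O$ and exits at the next $A$. Player $t+1$ receives at most $13$, and gains by taking $14$ at $D_O$.
\end{itemize}
Each case contradicts subgame perfection.

Now define a strategy for Eve from $(q_0,1,1)$. She maintains a history of $\G_M$ that ends at state $A$ of a block for the current location. She chooses the two points that $\vec\sigma$ realises when this history is extended into the two leaves of the block. She chooses the option that $\vec\sigma$ selects when the history is extended to $C$. When Adam picks $q'$, she extends the history to the block for $q'$.

Her first move is legal, since both registers equal $1$. Consider two consecutive blocks, of phases $t$ and $t+1$, and a letter $Z$. At the state offering the exit to the earlier $Z$-leaf, $\vec\sigma$ takes that exit. Players $t$ and $t+1$ can instead steer the play into the later $Z$-leaf and then resume $\vec\sigma$. The only move on the way that they do not own is at $C$, where Eve's history agrees with $\vec\sigma$.

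This deviation is not beneficial. By (P2), the later $\mathit{in}_Z$ is at most the earlier $\mathit{out}_Z$. So all of Eve's moves are legal, and she never loses. By Lemma~\ref{lem:register}(b), $M$ does not reject.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undec}(a)]
Fix a finite win from each position $(q,1,1)$. The profile simulates one of these at a time, starting with the win from $(q_0,1,1)$, and prescribes the following.
\begin{itemize}
\item Every exit is taken.
\item In a leaf, the players follow a periodic schedule for Eve's current point on its link.
\item At $C$, the owner selects Eve's current option.
\end{itemize}
Suppose that play nevertheless enters a new block, for location $q'$. If the prescribed option was selected at the preceding $C$, the simulation continues with $q'$ as Adam's move. Otherwise it restarts with the win from $(q',1,1)$. Only finitely many positions and schedules occur, so the profile is finite-state.

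Suppose that a coalition has a beneficial deviation at a history $h$, producing a path $\pi'$. Let $S$ be the set of players who depart from the profile along $\pi'$ after $h$. Then $S$ is nonempty, and all its members strictly gain. We derive a contradiction in each case.

\emph{Case 1: the prescribed continuation ends in a sink.} Then $h$ ends in that sink, or at a state $C$ or $D_O$ of its block, of phase $t$ say. Reaching this sink changes no payoff. Avoiding it requires a departure by player $t+1$, who already receives the maximum payoff $14$.

\emph{Case 2: the prescribed continuation ends in a leaf, and $\pi'$ does not end in a leaf.} All prescribed payoffs are nonnegative. If $\pi'$ stays in control states, everyone receives $-1$. Otherwise it ends in the sink of a block of some phase $t'$. Then player $t'$ has declined the exit at $B$, so belongs to $S$, and receives $-1$.

\emph{Case 3: both end in leaves.} By (P4), some player is not in $S$. That player keeps to the schedule, so the payoff of $\pi'$ is at most the scheduled payoff of its leaf. Hence $\pi'$ must decline the prescribed exit. So $h$ ends at $A$ or $B$ in a block of some phase $t$, and $t\in S$.

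If $\pi'$ exits before leaving this block, it takes the second leaf instead of the first, and player $t$ loses by (P1). Entering the next block requires a departure by $t+1$. Entering the block after that would require one by $t+2$, which is excluded.

It follows that $S=\{t,t+1\}$ and that $\pi'$ exits in the next block. Player $t+2$ has selected the prescribed option, so the simulation has not restarted. If the two leaves have different letters, a member of $S$ loses by (P3). If they have the same letter, the new scheduled $\mathit{in}$ is at most the old $\mathit{out}$, because Eve's moves are legal. By (P2), a member of $S$ does not gain.
\end{proof}

\section{Other Rational Verification Problems}

The universal problem asks whether all finite-state equilibria satisfy $\varphi$. It is the complement of \EEq\ for $\neg\varphi$. The \NP\ procedure of Lemma~\ref{lem:lasso} works equally well for the negation of a \GR\ formula. So the upper bounds of Table~\ref{tab:results} carry over, with $\mathsf{coNP}$ in place of \NP. In the last row the universal problem is undecidable, since for an unsatisfiable $\varphi$ it is the complement of \NonE.

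The social welfare threshold problems of~\cite{GNPW} also have the upper bounds of the table. A bound on $\sum_i y_i$, or a lower bound on $\min_i y_i$, is a set of linear constraints that can be added to $\Lambda$ and checked on the guessed lasso. For an upper bound on $\min_i y_i$, first guess the player who attains the minimum.

The results also bound the memory that an equilibrium needs. In every decidable row, a positive instance has a witness with at most exponentially many machine states. Indeed, (F1) gives solutions of polynomial size, so the loops and the exponent $n$ in Lemma~\ref{lem:sketch} are at most exponential, and so is the game $\mathcal D(y)$.

For strong perfect equilibria with three players there is no computable bound. By (F2), linear programming decides whether a given finite-state profile is strong perfect. A computable bound on its size would therefore decide \NonE.

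\section{Concluding Remarks}

For mean-payoff goals and pure finite-state strategies, rational verification can account for credible threats or for coalitions within polynomial space. With three or more players, it cannot in general account for both.

\paragraph{Credible threats}
Against a single deviator, a punishment needs to depend only on the deviator and the state reached. Two numbers for each player and state, $z_i(s)$ and $b_i(s)$, record everything that the other punishments need to know about it. This is why one linear system describes the whole equilibrium.

\paragraph{Coalitions}
A pair of players compares the result of several departures with the payoffs it gave up at the start. A punishment must therefore respect continuation payoffs fixed earlier, and Theorem~\ref{thm:undec} shows that these can carry an arbitrary computation. The third player prevents the pair from simply choosing the path it likes best.

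\paragraph{Future Work}
We have not determined the exact complexity of the two \GR\ entries of Table~\ref{tab:results} that show only an upper bound. Our reduction uses arbitrarily small payoff differences, so it leaves open whether strong perfect equilibria can be verified up to a positive tolerance. It also does not address coalition-proof equilibria, in which a deviation must itself be stable.

\end{document}
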